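\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Var}{\mathrm{var}}
\newcommand{\Dt}{D_1^{\mathrm{tot}}}
\newcommand{\multi}{{\underline{\ell}}}
\newcommand{\Poinc}{C_{\mathrm{P}}}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{Poincar\'e Expansions by Integration.\\
A Short Proof of the Lower Bounds for Sobol' Indices.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expansions on the eigenfunctions of Poincar\'e differential operators connect
total Sobol' indices to the derivatives of a model. Roustant, Gamboa and Iooss
obtained in this way two Parseval formulas and the resulting lower bounds. In
this paper, we give a short proof of their result that includes the existence
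and completeness of the eigenfunctions. We construct them by maximizing the
norm of an explicit integral operator. A single application of Fubini's theorem
then yields their regularity, their differential equation, their boundary
conditions and the derivative form of the coefficients. No spectral theorem,
Sobolev embedding or Sturm--Liouville theory is quoted.
\end{abstract}

\tableofcontents

\section{Introduction}

When a numerical model has many uncertain inputs, a first task of global
sensitivity analysis is to find those that can be neglected. For independent
inputs, the usual criterion is the total Sobol' index \cite{Sobol,HS}, that is,
the share of the output variance in which a given input takes part. This index
can be read on the squared coefficients of a polynomial chaos expansion
\cite{Sudret}, so that any truncation bounds it from below.

Roustant, Gamboa and Iooss \cite{RGI} replaced the polynomials by the
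eigenfunctions of Poincar\'e differential operators (PDO). Their main result,
\cite[Proposition~4]{RGI}, expresses the total index through scalar products
with a partial derivative of the model. Its proof has two supports. The first
one is a description of the ANOVA (analysis of variance) subspaces and of their
Hilbert bases. The second one, which carries the analytic difficulty, is a
spectral theorem for the PDO, taken from \cite{BGL,RBI}. Later works on these
expansions quote the same theorem \cite{Luthen} or turn to Sturm--Liouville
theory \cite{HJR,RLHS}.

Here we prove the result without quoting either support. Instead of starting
from a second order operator on a Sobolev space, we start from one integration
$T$ acting on $L^2$. The functions that successively maximize $\Vert Tf\Vert$
form a Hilbert basis and satisfy $e_n'=\lambda_nTe_n$. Everything else is read
on this relation.

Notice that the tools are classical. Up to its sign, $T$ is the inverse Stein
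operator, and Equation~(\ref{eq:fubini}) below is Stein's covariance identity
(see \cite{LRS,ERS}). The closest earlier work in this direction is by Germain
and Swan \cite{GS}, who invert the PDO by such integrations in order to study
Poincar\'e constants. Successive maximization is the textbook construction of
the eigenvectors or singular vectors of a compact operator \cite{RN}, and
Sturm--Liouville eigenfunctions are known to be singular vectors of a first
order operator (see for instance \cite{WWL}). The relation
$e_n'=\lambda_nTe_n$ appears in \cite[Equation~(2.6)]{RBI}, as a regularity
property of eigenfunctions obtained by other means. Our contribution is only to
arrange these ideas into a shorter complete proof.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:GC} gives the
Parseval formula for a total index. Section~\ref{sec:PDO} builds the PDO basis,
proves the main result and compares the argument with earlier ones.
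Section~\ref{sec:further} mentions a possible continuation.

\section{Background on sensitivity analysis}\label{sec:background}

The inputs $X=(X_1,\dots,X_d)$ have distribution
$\mu=\mu_1\otimes\dots\otimes\mu_d$, and the model is a real function
$h\in L^2(\mu)$. Its Sobol'--Hoeffding decomposition \cite{Hoeffding,Sobol} is
the orthogonal sum
$$h(X)=\sum_{I\subseteq\{1,\dots,d\}}h_I(X_I),\qquad
\E[h_I(X_I)\,\vert\,X_J]=0\quad\text{for }J\subsetneq I.$$
The total Sobol' index of $X_1$ is $\Dt(h)/\Var(h(X))$, where
$$\Dt(h)=\sum_{I\ni1}\Var(h_I(X_I)).$$

Scalar products and norms are those of $L^2$, for the distribution of the
variables at hand. The space $H^k$ consists of the functions that are in $L^2$
together with their weak derivatives up to order $k$. The Poincar\'e constant
$\Poinc(\mu_1)$ is the least $C$ such that
$\Var_{\mu_1}(g)\le C\Vert g'\Vert^2$ for all $g\in H^1(\mu_1)$.

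Besides basic integration theory and the formulas of Bessel and Parseval, we
use two standard facts. First, any sequence in the closed unit ball of a
Hilbert space has a subsequence that converges weakly in this ball. Second, for
positive continuous densities, a function of $H^1(\mu_1)$ is a primitive of its
derivative, and almost every section $h(\cdot,x_2,\dots,x_d)$ of
$h\in H^1(\mu)$ is in $H^1(\mu_1)$, with derivative $\partial h/\partial x_1$
\cite[\S\,4.9]{EG}.

\section{Generalized chaos expansions}\label{sec:GC}

For each $i$, let $(e_{i,n})_{n\ge0}$ be a Hilbert basis of $L^2(\mu_i)$
starting with $e_{i,0}=1$. For $\multi\in\N^d$, put
$e_\multi(x)=e_{1,\ell_1}(x_1)\cdots e_{d,\ell_d}(x_d)$. The well-known
expression of $\Dt$ as a mean conditional variance lets us handle one variable
at a time.

\begin{prop}[Parseval formula for total effects]\label{prop:parseval}
If $h\in L^2(\mu)$, then
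$\Dt(h)=\sum_{\multi:\,\ell_1\ge1}\langle h,e_\multi\rangle^2$.
\end{prop}

\begin{proof}
Integration in $x_1$ cancels $h_I$ if $1\in I$ and preserves it otherwise.
Hence $\Dt(h)=\Vert h-\int h\,d\mu_1\Vert^2$. Let
$c_{\ell_1\dots\ell_k}=\int h\prod_{i\le k}e_{i,\ell_i}(x_i)\,\mu_i(dx_i)$,
a function of $x_{k+1},\dots,x_d$. Parseval's formula in one variable,
integrated in the remaining ones, gives
$$\Dt(h)=\sum_{\ell_1\ge1}\Vert c_{\ell_1}\Vert^2,\qquad
\Vert c_{\ell_1\dots\ell_{k-1}}\Vert^2
=\sum_{\ell_k\ge0}\Vert c_{\ell_1\dots\ell_k}\Vert^2\quad(2\le k\le d).$$
Finally, $c_{\ell_1\dots\ell_d}=\langle h,e_\multi\rangle$.
\end{proof}

\section{Poincar\'e differential operator expansions}\label{sec:PDO}

We begin in dimension one, with the assumption of \cite{RGI}:
\begin{itemize}
\item[(A)] the probability measure $\mu_1$ has density $\rho=e^{-V}$ on a
bounded interval $(a,b)$, with $V$ continuous and piecewise $C^1$ on $[a,b]$.
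\end{itemize}
Thus $\rho$ and $1/\rho$ are bounded and Lipschitz. The PDO is
$$Lg=g''-V'g'=(\rho g')'/\rho,$$
acting on the functions $g\in H^2(\mu_1)$ such that $g'(a)=g'(b)=0$.

For a centered function $f\in L^2(\mu_1)$, set
$$Tf(t)=\frac1{\rho(t)}\int_t^bf\,d\mu_1 .$$
Let $g\in H^1(\mu_1)$. Writing $g(x)=g(a)+\int_a^xg'(t)\,dt$ and using Fubini's
theorem, we get the identity on which the proof is based:
\begin{equation}\label{eq:fubini}
\langle g,f\rangle=\int_a^bg'(t)\Big(\int_t^bf\,d\mu_1\Big)dt
=\langle g',Tf\rangle .
\end{equation}
The map $T$ is injective, because $(\rho Tf)'=-\rho f$. Moreover, for centered
functions of norm at most $1$,
\begin{equation}\label{eq:weak}
f_k\to f\text{ weakly}\quad\Longrightarrow\quad\Vert Tf_k-Tf\Vert\to0 .
\end{equation}
Indeed, $Tf_k(t)=\langle f_k,\mathbf 1_{(t,b)}\rangle/\rho(t)$ tends to $Tf(t)$
for each $t$, and is dominated by the bounded function $1/\rho$.

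\begin{prop}[PDO basis]\label{prop:basis}
Under (A), there are a Hilbert basis $(e_n)_{n\ge0}$ of $L^2(\mu_1)$, contained
in $H^1(\mu_1)$ and with $e_0=1$, and numbers
$0<\lambda_1\le\lambda_2\le\cdots$ tending to infinity, such that
\begin{equation}\label{eq:key}
e_n'=\lambda_nTe_n\qquad(n\ge1).
\end{equation}
\end{prop}

\begin{proof}
Given $e_0=1,e_1,\dots,e_{n-1}$, let $E_n\ne\{0\}$ be their orthogonal
complement. By weak compactness and (\ref{eq:weak}), $\Vert Tf\Vert^2$ reaches
its maximum over the closed unit ball of $E_n$ at some $e_n$. As $T$ is
injective, this maximum is positive, so that $\Vert e_n\Vert=1$. Call it
$1/\lambda_n$. The sequence $(\lambda_n)$ is non-decreasing, and
\begin{equation}\label{eq:max}
\lambda_n\Vert Tf\Vert^2\le\Vert f\Vert^2\quad\text{for }f\in E_n,
\qquad\text{with equality at }e_n.
\end{equation}

\emph{Completeness.} An orthonormal sequence tends weakly to $0$, so
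$\lambda_n\to\infty$ by (\ref{eq:weak}). If $f$ is orthogonal to every $e_n$,
then (\ref{eq:max}) forces $Tf=0$, hence $f=0$.

\emph{Relation (\ref{eq:key}).} Apply (\ref{eq:max}) to $e_n+sf$, with
$f\in E_n$. The terms of order one in $s$ must agree:
\begin{equation}\label{eq:euler}
\lambda_n\langle Te_n,Tf\rangle=\langle e_n,f\rangle .
\end{equation}
Taking $f=e_m$ with $m>n$ shows that $Te_1,Te_2,\dots$ are pairwise orthogonal.
Therefore (\ref{eq:euler}) also holds for $f=e_1,\dots,e_{n-1}$, where it reads
$0=0$, and thus for every centered $f$. Now let $g\in H^1(\mu_1)$ be the
centered primitive of $\lambda_nTe_n$. By (\ref{eq:fubini}), the left-hand side
of (\ref{eq:euler}) is $\langle g,f\rangle$. Choosing $f=g-e_n$ gives $e_n=g$.
\end{proof}

\begin{cor}\label{cor:eigen}
Put $\lambda_0=0$. For $n\ge0$, the function $e_n$ is in the domain of $L$,
it satisfies $Le_n=-\lambda_ne_n$, and
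\begin{equation}\label{eq:coef}
\langle g',e_n'\rangle=\lambda_n\langle g,e_n\rangle
\qquad\text{for all }g\in H^1(\mu_1).
\end{equation}
Furthermore, $\Poinc(\mu_1)=1/\lambda_1$.
\end{cor}

\begin{proof}
The case $n=0$ is clear. For $n\ge1$, (\ref{eq:key}) reads
$\rho(t)e_n'(t)=\lambda_n\int_t^be_n\,d\mu_1$, with $e_n$ continuous and
centered. So $e_n'$ is Lipschitz, it vanishes at $a$ and $b$, and
$(\rho e_n')'=-\lambda_n\rho e_n$. Equation~(\ref{eq:coef}) is
(\ref{eq:fubini}) with $f=\lambda_ne_n$. It shows that the
$e_n'/\sqrt{\lambda_n}$, $n\ge1$, are orthonormal. By Bessel's inequality,
$$\Var_{\mu_1}(g)=\sum_{n\ge1}\langle g,e_n\rangle^2
=\sum_{n\ge1}\frac1{\lambda_n}
\Big\langle g',\frac{e_n'}{\sqrt{\lambda_n}}\Big\rangle^2
\le\frac{\Vert g'\Vert^2}{\lambda_1},$$
with equality for $g=e_1$.
\end{proof}

\begin{rem}\label{rem:unique}
Up to signs, $(e_n)$ is the only orthonormal eigenbasis of $L$, hence the one
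used in \cite{RGI}. Indeed, let $Le=-\lambda e$ with $e\ne0$. Integration by
parts gives
$\lambda\langle e,e_n\rangle=\langle e',e_n'\rangle=\lambda_n\langle e,e_n\rangle$,
so $\lambda$ is one of the $\lambda_n$. Moreover,
$\rho(t)e'(t)=\lambda\int_t^be\,d\mu_1$. If $e(b)$ were zero, this would give
$\vert e(t)\vert\le C\int_t^b\vert e(x)\vert\,dx$ for a constant $C$, and $e=0$
by Gronwall's lemma. Thus $e\mapsto e(b)$ is injective on each eigenspace, and
the eigenvalues are simple.
\end{rem}

Suppose now that every $\mu_i$ satisfies (A), and let $\lambda_{i,n}$ and
$e_{i,n}$ be the corresponding eigenvalues and eigenfunctions. We arrive at the
main result of \cite{RGI}.

\begin{prop}[Poincar\'e-based lower bounds]\label{prop:main}
If $h\in H^1(\mu)$, then
\begin{align}
\Dt(h)&=\sum_{\ell_1\ge1,\,\ell_2,\dots,\ell_d}
\langle h,e_{1,\ell_1}\cdots e_{d,\ell_d}\rangle^2\label{eq:main1}\\
&=\sum_{\ell_1\ge1,\,\ell_2,\dots,\ell_d}\frac1{\lambda_{1,\ell_1}^2}
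\Big\langle\frac{\partial h}{\partial x_1},
e_{1,\ell_1}'e_{2,\ell_2}\cdots e_{d,\ell_d}\Big\rangle^2.\label{eq:main2}
\end{align}
Consequently,
\begin{align}
\Dt(h)&\ge\langle h,e_{1,1}\rangle^2
+\sum_{i=2}^d\langle h,e_{1,1}e_{i,1}\rangle^2\label{eq:main3}\\
&=\Poinc(\mu_1)^2\left(
\Big\langle\frac{\partial h}{\partial x_1},e_{1,1}'\Big\rangle^2
+\sum_{i=2}^d
\Big\langle\frac{\partial h}{\partial x_1},e_{1,1}'e_{i,1}\Big\rangle^2
\right).\label{eq:main4}
\end{align}
\end{prop}

\begin{proof}
Propositions~\ref{prop:parseval} and~\ref{prop:basis} give (\ref{eq:main1}).
Write (\ref{eq:coef}) for $g=h(\cdot,x_2,\dots,x_d)$ and $n=\ell_1$, multiply
by $e_{2,\ell_2}\cdots e_{d,\ell_d}$ and integrate in $x_2,\dots,x_d$. Fubini's
theorem applies, each integrand being a product of two functions of $L^2(\mu)$.
It shows that (\ref{eq:main1}) and (\ref{eq:main2}) agree term by term. For the
last two lines, keep the terms with $\ell_1=1$ and
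$\ell_2+\dots+\ell_d\le1$, and use $\Poinc(\mu_1)=1/\lambda_{1,1}$.
\end{proof}

\paragraph{Example of the uniform distribution.}
On $(0,1)$, we have $Tf(t)=\int_t^1f(x)\,dx$. For
$e_n(t)=\sqrt2\cos(n\pi t)$, this gives
$Te_n(t)=-\sqrt2\sin(n\pi t)/(n\pi)$, which is (\ref{eq:key}) with
$\lambda_n=n^2\pi^2$.

\paragraph{Extension to other distributions and to weights.}
In \cite{RGI}, Assumption (A) may be replaced by the existence of an
eigenbasis, as for the Normal distribution, and a weight may be added. These
variants are covered too. Let $\rho$ and $w$ be positive and continuous on any
open interval $(a,b)$. Put $Lg=(w\rho g')'/\rho$, and measure derivatives with
$\langle u,v\rangle_w=\langle wu,v\rangle$, including in the definitions of
$H^1$ and $\Poinc$. The hypothesis is now that $L^2(\mu_1)$ has a Hilbert basis
$e_0=1,e_1,\dots$ in $H^1$ such that $Le_n=-\lambda_ne_n$, with
$0<\lambda_1\le\lambda_2\le\cdots$ and $w\rho e_n'\to0$ at both ends.

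For a bounded $g\in H^1$, the function $gw\rho e_n'$ tends to $0$ at both ends.
Integrating its derivative gives
$$\langle g',e_n'\rangle_w=\lambda_n\langle g,e_n\rangle .$$
For any $g\in H^1$, apply this to $\max(-M,\min(g,M))$ and let $M\to\infty$, by
dominated convergence. So (\ref{eq:coef}) holds. Together with completeness, it
is all that was used to obtain $\Poinc=1/\lambda_1$ and
Proposition~\ref{prop:main}. Hence (\ref{eq:main1})--(\ref{eq:main4}) remain
true, with the weight $w(x_1)$ in the scalar products that contain derivatives.

\paragraph{Link to other works.}
The last step above, from (\ref{eq:coef}) to (\ref{eq:main2}), is the same as
in \cite{RGI}. The savings concern everything that this step relies on, and are
listed in Table~\ref{tab:compare}.

The main one comes from the choice of the extremal problem. In \cite{RBI}, it
is posed in $H^1$. This requires a compact embedding and a density statement,
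and it produces weak solutions whose regularity has to be proved afterwards.
The classical Sturm--Liouville route first solves the differential equation to
build a Green function, and then calls on the spectral theorem. Here the
problem is posed in $L^2$, for an explicit operator. Compactness reduces to
dominated convergence, and completeness to the injectivity of an integration.
The maximizer comes out as a primitive, with the boundary conditions already
satisfied.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.21\textwidth}|p{0.39\textwidth}|p{0.27\textwidth}|}\hline
Step & In \cite{RGI} and \cite[Theorem~2]{RBI} & Here\\ \hline
Formula (\ref{eq:main1}) &
ANOVA projections, total effect spaces, tensor basis and its splitting among
these spaces &
Univariate Parseval formula\\ \hline
Existence and completeness of $(e_n)$ &
Compact and dense embedding $H^1\subset L^2$, shift to a coercive form, quoted
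spectral theorem for such forms &
Maximization of $\Vert Tf\Vert$, written in full\\ \hline
Link between (\ref{eq:coef}) and $L$ &
Equivalence of the weak and strong problems, with a separate regularity proof &
Both are read on (\ref{eq:key})\\ \hline
\end{tabular}
\caption{Ingredients of the two complete proofs.}
\label{tab:compare}
\end{table}

\section{Further works}\label{sec:further}

Under (A), the PDO formulas for total indices follow from one Fubini identity
and one maximization. Outside (A), we took the existence of the eigenbasis as a
hypothesis, as is done in \cite{RGI}. For the Normal distribution, for
instance, $1/\rho$ is not in $L^2(\mu_1)$, and the domination used for
(\ref{eq:weak}) fails. It would be useful to replace it by a tail estimate for
$T$ that is as easy to check, so as to treat the usual bounded and unbounded
input distributions in one argument.

\begin{thebibliography}{99}

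\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{ERS} M.~Ernst, G.~Reinert and Y.~Swan.
First order covariance inequalities via Stein's method. arXiv:1906.08372, 2019.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy.
\emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{GS} G.~Germain and Y.~Swan.
A note on one-dimensional Poincar\'e inequalities by Stein-type integration.
arXiv:2112.02638, 2021.

\bibitem{HJR} D.~Heredia, A.~Joulin and O.~Roustant.
On one dimensional weighted Poincar\'e inequalities for global sensitivity
analysis. arXiv:2412.04918, 2024.

\bibitem{Hoeffding} W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{HS} T.~Homma and A.~Saltelli.
Importance measures in global sensitivity analysis of nonlinear models.
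\emph{Reliab. Eng. Syst. Saf.}, 52:1--17, 1996.

\bibitem{LRS} C.~Ley, G.~Reinert and Y.~Swan.
Stein's method for comparison of univariate distributions.
arXiv:1408.2998, 2014.

\bibitem{Luthen} N.~L\"uthen, O.~Roustant, F.~Gamboa, B.~Iooss, S.~Marelli and
B.~Sudret. Global sensitivity analysis using derivative-based sparse Poincar\'e
chaos expansions. arXiv:2107.00394, 2021.

\bibitem{RN} F.~Riesz and B.~Sz.-Nagy.
\emph{Functional Analysis}. Ungar, 1955.

\bibitem{RBI} O.~Roustant, F.~Barthe and B.~Iooss.
Poincar\'e inequalities on intervals -- application to sensitivity analysis.
\emph{Electron. J. Stat.}, 11:3081--3119, 2017.
Numbering as in arXiv:1612.03689.

\bibitem{RGI} O.~Roustant, F.~Gamboa and B.~Iooss.
Sensitivity analysis and generalized chaos expansions. Lower bounds for Sobol
indices. arXiv:1906.09883, 2019 (whose numbering we follow). Published as:
Parseval inequalities and lower bounds for variance-based sensitivity indices.
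\emph{Electron. J. Stat.}, 14:386--412, 2020.

\bibitem{RLHS} O.~Roustant, N.~L\"uthen, D.~Heredia and B.~Sudret.
Gradient-enhanced global sensitivity analysis with Poincar\'e chaos expansions.
arXiv:2510.03056, 2025.

\bibitem{Sobol} I.~M. Sobol'.
Sensitivity estimates for nonlinear mathematical models.
\emph{Math. Modelling Comput. Experiment}, 1:407--414, 1993.

\bibitem{Sudret} B.~Sudret.
Global sensitivity analysis using polynomial chaos expansions.
\emph{Reliab. Eng. Syst. Saf.}, 93:964--979, 2008.

\bibitem{WWL} R.~T. Wang, H.~Wang and L.-H. Lim.
Singular value decomposition of unbounded operators. arXiv:2609.15076, 2026.

\end{thebibliography}

\end{document}
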